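# Revisions and Source Memory in Discrete Flow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete flow models (DFMs) generate a sequence through single-token jumps, and location-corrected samplers pay for a jump with a network call. With a masked source every jump is final. With a uniform source some jumps are later overwritten, and we ask how many. The expected number of such revisions equals the number of source tokens that reach the output in excess of chance. We prove that, for every dimension $D$ and every data distribution, this number is within a factor $O(\sqrt{q/\log q})$ of the largest value attained by any coupling, where $q$ is the vocabulary size. The factor is optimal. Thus a flow trained on independent pairs already obtains a dimension-free fraction of the savings of optimal transport. We then study when the source sample determines the entire output. For a fixed vocabulary, this is impossible for all data of min-entropy much larger than $D^{1/3}$. The exponent is sharp: on a random dictionary of entropy $o(D^{1/3})$, the flow returns the word nearest to its source sample with probability tending to one.

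## 1. Introduction

Discrete flow models (Campbell et al., 2024; Gat et al., 2024) move a source distribution to the data distribution by a continuous-time Markov chain (CTMC) whose rates come from a learned posterior. Wan et al. (2026) proposed a location-corrected sampler, which calls the network again after the first jump in each timestep. On a fine grid, its additional cost is the number of jumps. With a masked source each token jumps once. With a uniform source a token can be rewritten, although every conditional path used in training changes it at most once.

In this paper, we ask *how many jumps of a discrete flow are revised*. A counting identity shows that this is also a question about memory: each revision is matched, on average, by one extra source token that survives to the output. If the posterior were the transition kernel of the flow, as in the backward equation used by Wan et al. (2026), the output would be independent of the source sample and there would be no revisions. We show that, for a fixed vocabulary, the flow in fact retains a constant fraction of what any coupling can retain above chance.

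**Contribution.** We obtain the following results for the uniform source on $q$ symbols.

1. The expected number of revisions is within a factor $170\sqrt{q/\log q}$ of the gap between the independent and the optimal transport cost. This requires no condition on the data distribution or the dimension. We construct data for which the factor is attained up to a constant.
2. For all data of min-entropy $H_\infty$, two runs from the same source sample agree with probability at most $\exp(-c_qH_\infty^{3/2}/\sqrt D)$.
3. On random dictionaries of entropy $1\ll H\ll D$, the flow asymptotically attains the full savings of optimal transport, and the source sample carries almost all the entropy of the output. It determines the output if $H\ll D^{1/3}$, and does not if $H\gg D^{1/3}$.

The results concern the oracle chain, which the Euler and corrected samplers approximate. Notation, auxiliary lemmas and proofs are given in the Appendix.

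## 2. Discrete Flow Models and Revised Jumps

In this section, we recall the oracle flow and define the quantities that we compare.

### 2.1 Discrete Flow Models

Let $\mathcal S=\{1,\dots,q\}$ with $q\ge2$. Let $p_1$ be any distribution on $\mathcal S^D$, and let $p_0$ be the uniform distribution. We use the mixture path. Its schedule only changes the clock, so we take $\kappa_t=t$.

Let $Y\sim p_1$. Form $Y_t$ by keeping each coordinate of $Y$ independently with probability $t$, and redrawing it uniformly otherwise. Denote the law of $Y_t$ by $p_t$, and the posterior by
$$p^d_{1|t}(z|x)=\mathbb P(Y^d=z\mid Y_t=x).$$
Write $x^{d\to z}$ for $x$ with its $d$-th coordinate replaced by $z$. The *oracle flow* $X(t)$ is the CTMC with $X(0)\sim p_0$ and rates
$$Q_t(x,x^{d\to z})=\frac{p^d_{1|t}(z|x)}{1-t},\qquad z\ne x^d .\tag{1}$$
It satisfies $X(t)\sim p_t$ (Campbell et al., 2024, Proposition 3.1).

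Put $D_q=D(1-1/q)$. The mean jump intensity at time $t$ is $\sum_d\mathbb P(Y^d\ne Y^d_t)/(1-t)=D_q$. Hence the total number of jumps $N$ has mean $D_q$, and the limit $X(1)\sim p_1$ exists.

### 2.2 Revisions and Retained Tokens

Let $d^H$ be the Hamming distance. The number of matches in excess of chance is
$$\langle x,y\rangle=\sum_{d=1}^D\Big(\mathbb 1\{x^d=y^d\}-\frac1q\Big)=D_q-d^H(x,y).$$

**Definition 1 (Revisions and transport gap).** The expected number of revisions is
$$\mathsf R=\mathbb E\big[N-d^H(X(0),X(1))\big]=\mathbb E\langle X(0),X(1)\rangle .$$
The transport gap is
$$\mathsf G=D_q-W_1(p_0,p_1)=\max\mathbb E\langle \xi,Y\rangle ,$$
where $W_1$ is the Hamming transport cost and the maximum is over couplings of $\xi\sim p_0$ and $Y\sim p_1$.

The first expression for $\mathsf R$ counts the jumps beyond those needed to pass from $X(0)$ to $X(1)$. The second counts retained source tokens, and shows that $\mathsf R\le\mathsf G$.

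**Remark 1 (Savings from retraining).** The mixture-path flow trained on a coupling $\gamma$ makes $\mathbb E_\gamma d^H$ jumps on average (Haxholli et al., 2026). Retraining the flow on its own pairs $(X(0),X(1))$ therefore saves exactly $\mathsf R$ jumps, and the best coupling saves $\mathsf G$.

## 3. Revisions and Optimal Transport

In this section, we prove a reverse inequality to $\mathsf R\le\mathsf G$ and show that its dependence on the vocabulary is optimal.

### 3.1 Non-Asymptotic Bound

Let $c^d_t(x)=p^d_{1|t}(x^d|x)$ be the confidence of the posterior in the current token. Under $p_t$ it has mean $\alpha_t=t+(1-t)/q$. Define the risk
$$\rho(t)=\frac1{\alpha_t}\sum_{d=1}^D\mathbb E\big[c^d_t(Y_t)\,(1-c^d_t(Y_t))\big],$$
and put
$$\Psi=\max\Big\{\frac13\int_0^{1/q}\rho(t)\,dt,\ \ \frac16\sup_{0<t<1}t\rho(t)\Big\}.$$

**Theorem 1 (Revisions and the transport gap).** For every $D$, $q$ and $p_1$,
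$$\Psi\ \le\ \mathsf R\ \le\ \mathsf G\ \le\ 170\sqrt{\frac q{\log q}}\ \Psi .$$
In particular, $\mathsf G\le170\sqrt{q/\log q}\ \mathsf R$.

The difficulty is that the joint law of $X(t)$ and $X(1)$ is not explicit. To handle this, we run the flow backwards, where each token is redrawn at a rate proportional to its confidence. This expresses $\mathsf R$ through the error of $X(1)$ as a predictor of which current tokens are clean, and the risk bounds that error from below. The last inequality follows by chaining along the noise levels. We have not optimized the constant.

**Remark 2 (Cost and savings).** If $p_1=p_0$, then $c^d_t=\alpha_t$, and Lemma 1 gives $\mathsf R=D_q/e$, while $\mathsf G=D_q$. Here the optimal cost is zero and the cost of the flow is positive. Thus the multiplicative guarantee for the savings has no counterpart for the cost.

**Remark 3 (Integrated risk).** The risk is non-increasing, so $\Psi\le\frac13\int_0^1\rho$. Integrating (9) gives $\int_0^1\rho\le(3+\log q)\mathsf R$. For a fixed vocabulary, both $\mathsf R$ and $\mathsf G$ therefore have order $\int_0^1\rho$. This integral involves only the posterior on noised data.

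**Remark 4 (Backward equation).** Lemma 2 of Wan et al. (2026) states a backward equation for $p_{1|t}$. It holds for the transition kernel of the flow. With a uniform source, it fails for the posterior in (1) unless $p_1$ is a point mass. Indeed, it would make $p^d_{1|t}(z|X(t))$ a bounded martingale from the constant $\mathbb P(Y^d=z)$ to $\mathbb 1\{X^d(1)=z\}$, and this forces $\mathsf R=0$. But $\Psi>0$ whenever $p_1$ is not a point mass. We make no claim about the final error bounds of that paper.

### 3.2 Lower Bound

**Theorem 2 (Dependence on the vocabulary).** There is a universal constant $c>0$ such that, for every $q\ge2$, some distribution $p_1$ in dimension $D=O(\sqrt{q\log q})$ satisfies
$$\mathsf G\ \ge\ c\sqrt{\frac q{\log q}}\ \mathsf R\ >\ 0 .$$

The data consist of one token followed by $n$ copies of each of its binary digits. A good coupling keeps the first source token and fills in its digits. The flow settles the digits by time about $1/n$, and keeps the first token with probability of order $1/n$. The digit coordinates contribute $O(n\log q/q)$ to $\mathsf R$. Balancing the two terms gives the rate.

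Together, Theorems 1 and 2 show that the supremum of $\mathsf G/\mathsf R$ over all dimensions and non-degenerate data is $\Theta(\sqrt{q/\log q})$.

## 4. Dependence on the Source Sample

The previous section counts individual tokens. We now ask whether $X(0)$ determines the whole output. Run the flow twice from the same $X(0)\sim p_0$, with independent jump randomness. Let $\Gamma$ be the probability that the two outputs agree. No function of $X(0)$ predicts $X(1)$ with probability greater than $\sqrt\Gamma$, by Jensen's inequality.

### 4.1 Non-Asymptotic Bound

**Theorem 3 (Limit on predictability).** Let $H_\infty=-\log\max_yp_1(y)$. For every $D$, $q$ and $p_1$,
$$\Gamma\le\exp\Big(-\frac{H_\infty^{3/2}}{q\,(8\beta_q)^{3/2}\sqrt D}\Big),$$
where $\beta_2=2$ and $\beta_q=\log(q-1)/(1-2/q)$ for $q\ge3$.

For a fixed vocabulary, the output is thus unpredictable once $H_\infty\gg D^{1/3}$. The next subsection shows that the exponent cannot be lowered.

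### 4.2 Random Dictionaries

Let $y_1,\dots,y_M$ be independent uniform words in $\mathcal S^D$, with $M\ge2$. Put $p_1=M^{-1}\sum_i\delta_{y_i}$ and $H=\log M$. The quantities $\mathsf R$, $\mathsf G$, $\Gamma$ and the mutual information $I(X(0);X(1))$ are computed for the given dictionary.

**Theorem 4 (Random dictionaries).** Fix $q$, and let $D\to\infty$ with $H=o(D)$.

(a) If $H\to\infty$, then in probability,
$$\frac{\mathsf R}{\mathsf G}\to1,\qquad \frac{q\,\mathsf R}{\sqrt{2(q-1)HD}}\to1,\qquad \frac{I(X(0);X(1))}{H}\to1 .$$

(b) If $H/D^{1/3}\to0$, then with probability tending to one, $X(0)$ has a unique nearest word in the dictionary and $X(1)$ is that word.

(c) If $H/D^{1/3}\to\infty$, then $\Gamma\to0$ in probability.

Intuitively, the flow selects a word by time $\sqrt{H/D}$. It has then made about $\sqrt{HD}$ jumps, whose randomness moves each overlap by about $(HD)^{1/4}$. The two largest initial overlaps differ by about $\sqrt{D/H}$. These two scales meet at $H=D^{1/3}$. Table 1 collects the results.

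**Table 1.** Revisions and source memory for a fixed vocabulary.

| Data | Revisions | Dependence on $X(0)$ |
|---|---|---|
| Any $p_1$ | $\mathsf R\asymp\mathsf G$ | $\Gamma\le\exp(-c_qH_\infty^{3/2}/\sqrt D)$ |
| Dictionary, $1\ll H\ll D^{1/3}$ | $\mathsf R\sim\mathsf G$ | Output is the nearest word |
| Dictionary, $D^{1/3}\ll H\ll D$ | $\mathsf R\sim\mathsf G$ | $I(X(0);X(1))\sim H$, but $\Gamma\to0$ |

**Remark 5 (Comparison with diffusion).** The time reversal of uniform noising has the same marginals and the same posterior as the flow. Its transition kernel to the data *is* the posterior, so its output is independent of its initial state in the limit of full noise. By Theorem 4(b), the same posterior, used in the rates (1), can make the output essentially a function of the initial state.

## 5. Related Work

**Samplers and jump counts for discrete flows.** Convergence analyses for discrete flows and diffusions (Wan et al., 2026; Pham et al., 2026; Dmitriev et al., 2026) control the error in the output distribution. Our question concerns the coupling of the output with the source. Haxholli et al. (2026) identify the mean jump count with the cost of the training coupling, and reduce it by minibatch transport. Guo et al. (2026) call $N-d^H(X(0),X(1))$ the trajectory excess and measure it on pretrained models. Their optimality results concern single transitions between prescribed marginals. The inequality $\mathsf R\ge0$ is the discrete form of the cost reduction for rectified flow (X. Liu et al., 2023), and Yoo et al. (2025) rectify discrete flows to reduce factorization error. We are not aware of an earlier lower bound on $\mathsf R$ in terms of $\mathsf G$, or of a threshold for predicting the output of a discrete flow from its source sample.

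**Transport and Bayesian estimation.** For Gaussian noise, maximal correlation is comparable to a rate-distortion integral (J. Liu, 2026) and to an integrated estimation error (Zadik, 2026; see also arXiv:2612.31552). Liu and Zadik (2026) extend the Bayesian approach to Bernoulli processes. These are the closest precedents for the last inequality of Theorem 1, whose proof uses chaining with mutual information (Asadi et al., 2018). They concern optimal couplings, whereas we also bound the coupling produced by a flow and determine the role of the vocabulary.

**Other tools.** The leave-one-out posterior is studied by Gourevitch et al. (2026). The coordinatewise differentiation of entropy in Lemma 3 is familiar from coding theory (Méasson et al., 2009). Theorem 3 adapts the standard log-Sobolev proof of small-set expansion. Random dictionaries are used as a model of data by Biroli et al. (2024) and by Chen and Wang (2026).

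## 6. Conclusion and Future Work

We have shown that the number of revisions of a uniform-source flow matches the transport gap up to a factor that is free of the dimension and optimal in the vocabulary size. We have also identified $D^{1/3}$ as the largest order of min-entropy at which the source sample can determine the output.

Several questions remain. For $q=2$, we do not know the best constant in $\mathsf G\le C\,\mathsf R$; Remark 2 shows that $C\ge e$. It would also be useful to treat metric-induced paths, estimated posteriors, and corrected samplers with few steps.

# Appendix

Appendix A fixes notation and Appendix B contains four lemmas. Theorems 1 and 2 are proved in Appendix C, and Theorems 3 and 4 in Appendix D.

## A. Notation

Logarithms are natural, a dot denotes a time derivative, and $x^{\setminus d}$ is $x$ without its $d$-th coordinate. Put $b_t=qt/(1-t)$, so that $\alpha_t=(1-t)(1+b_t)/q$. Define
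$$\pi^d_t(z)=\mathbb P(Y^d=z\mid Y_t^{\setminus d}=x^{\setminus d}),\qquad \phi^d_t(z)=\frac{(1+b_t)\,\pi^d_t(z)}{1+b_t\,\pi^d_t(z)}\in[\pi^d_t(z),1].$$
We suppress the argument $x^{\setminus d}$, which is $Y_t^{\setminus d}$ inside expectations. We also drop $d$ and $t$ when they are clear. By Bayes' rule,
$$\mathbb P(Y^d_t=z\mid Y_t^{\setminus d})=\frac{1-t}q\big(1+b\pi(z)\big),\qquad p^d_{1|t}(z|x)=\frac{(1+b\,\mathbb 1\{z=x^d\})\,\pi(z)}{1+b\pi(x^d)} .\tag{2}$$
Hence $c^d_t(x)=\phi(x^d)$, and
$$\mathbb P(Y^d_t=z\mid Y_t^{\setminus d})\,\phi(z)=\alpha_t\,\pi(z).\tag{3}$$

For $s<t$, we can obtain $Y_s$ from $Y_t$ by *re-noising*: keep each coordinate with probability $s/t$, and redraw it otherwise. Under this coupling, $Y^d\to Y_t^{\setminus d}\to Y_s^{\setminus d}$ is a Markov chain, so
$$\mathbb E[\pi^d_t\mid Y_s^{\setminus d}]=\pi^d_s .\tag{4}$$
Finally, let $I(t)=I(Y;Y_t)$ and $V(t)=\sum_d\mathbb E[1-\|\pi^d_t\|_2^2]$.

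## B. Auxiliary Lemmas

**Lemma 1 (Flux and time reversal).** For $z\ne x^d$,
$$p_t(x^{d\to z})\,Q_t(x^{d\to z},x)=\frac1q\,p_t(x^{\setminus d})\,\pi^d_t(x^d)=p_t(x)\,\frac{c^d_t(x)}{q\alpha_t}.\tag{5}$$
Consequently, the flow run backwards from $X(1)$ is the Markov chain in which coordinate $d$ is redrawn uniformly from $\mathcal S$ at rate $c^d_t(x)/\alpha_t$. Each coordinate is redrawn once in expectation.

*Proof.* The first equality follows from (1) and (2), and the second from (3). The reversed chain jumps from $x$ to $x'$ at rate $p_t(x')Q_t(x',x)/p_t(x)$. This gives the description, with redraws allowed to return the current symbol. The reversed rates are bounded, and $X(t)=X(1)$ for $t$ near one, so the description extends to $[0,1]$. The last assertion follows from $\mathbb Ec^d_t(X(t))=\alpha_t$. ∎

**Lemma 2 (Retention identity).** Let $g(t)=\mathbb E\langle X(t),X(1)\rangle-D_qt$. Then
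$$-\dot g(t)=\frac1{\alpha_t}\sum_d\mathbb E\big[c^d_t(X(t))\,\mathbb 1\{X^d(t)\ne X^d(1)\}\big].\tag{6}$$
In particular, $g$ is non-increasing, with $g(0)=\mathsf R$ and $g(1)=0$.

*Proof.* Condition on $X(1)$ and apply the reversed generator of Lemma 1:
$$-\frac d{dt}\mathbb P\big(X^d(t)=X^d(1)\big)=\mathbb E\Big[\frac{c^d_t(X(t))}{\alpha_t}\Big(\frac1q-1+\mathbb 1\{X^d(t)\ne X^d(1)\}\Big)\Big].$$
Sum over $d$ and use $\mathbb Ec^d_t(X(t))=\alpha_t$. ∎

**Lemma 3 (Risk and information).** We have
$$\rho(t)=\sum_d\mathbb E[1-\phi^d_t(Y^d)]=\sum_d\mathbb E\sum_z\frac{\pi(z)(1-\pi(z))}{1+b\pi(z)} .\tag{7}$$
The function $\rho$ is non-increasing, and $V(t)\le(1+b_t)\rho(t)$. For $t\le1/2$, we have $\dot I(t)\le5qt\rho(t)$.

*Proof.* Equation (7) follows from (3), and it implies the bound on $V$. The function $u(1-u)/(1+bu)$ is non-increasing in $b$. Its second derivative in $u$ is $-2(1+b)/(1+bu)^3<0$. Hence (4) and Jensen's inequality show that $\rho$ is non-increasing.

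To differentiate $I$, give each coordinate its own time. The entropy of $Y_t$ is the entropy of $Y_t^{\setminus d}$ plus the mean entropy of the law $(1-t)/q+t\pi(\cdot)$. Only the second term depends on the $d$-th time, and its derivative is $-\mathbb E\sum_z(\pi(z)-1/q)\log(1+b\pi(z))$. For the entropy of $Y_t$ given $Y$, the same formula applies with $\pi$ a point mass. Subtracting gives
$$\dot I=\sum_d\mathbb E\sum_z\Big\{\pi(z)\log\frac{1+b}{1+b\pi(z)}+\frac1q\Big[\log(1+b\pi(z))-\pi(z)\log(1+b)\Big]\Big\}.$$
By $\log u\le u-1$, the first term contributes at most $b\rho$. The square bracket is at most $(1-\pi(z))\log(1+b\pi(z))\le b\pi(z)(1-\pi(z))$. Therefore
$$\dot I\le b\rho+\frac bqV\le b\rho\Big(1+\frac{1+b}q\Big).$$
For $t\le1/2$ we have $b\le2qt\le q$, which gives the claim. ∎

**Lemma 4 (Decoupling).** Let $\xi\sim p_0$, and let $f^1,\dots,f^D:\mathcal S\to\mathbb R$ be determined by a finite-valued random variable $W$. For $\lambda>0$,
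$$\lambda\sum_d\mathbb Ef^d(\xi^d)\le I(\xi;W)+\sum_d\mathbb E\log\Big(\frac1q\sum_ze^{\lambda f^d(z)}\Big).\tag{8}$$

*Proof.* Apply $\mathbb E_\mu F\le D_{KL}(\mu\|p_0)+\log\mathbb E_{p_0}e^F$, with $\mu$ the law of $\xi$ given $W$ and $F(x)=\lambda\sum_df^d(x^d)$. Then average over $W$. ∎

## C. Proof of Results on Revisions

### C.1 Proof of Theorem 1

We first bound $\mathsf R$ from below. We then split the matches of an arbitrary coupling into three terms and bound each by $\Psi$.

**Step 1. Bounding the revisions from below.** Write $c^d=c^d_t(X(t))$ and $B^d=\mathbb 1\{X^d(t)=X^d(1)\}$. Since $B^d\in\{0,1\}$,
$$c^d(1-c^d)\le c^d(1-B^d)+(1-c^d)B^d=2c^d(1-B^d)+(B^d-c^d).$$
We have $X(t)\sim p_t$ and $\sum_d\mathbb E[B^d-c^d]=g(t)$. Taking expectations and using Lemma 2 gives
$$\rho(t)\le-2\dot g(t)+\frac{\mathsf R}{\alpha_t}.\tag{9}$$
Note that $\alpha_t\ge\max\{t,1/q\}$. Integrating over $[0,1/q]$ gives $\int_0^{1/q}\rho\le3\mathsf R$. Integrating over $[t/2,t]$, and using that $\rho$ is non-increasing, gives $t\rho(t)/2\le(2+\log2)\mathsf R\le3\mathsf R$. Hence $\Psi\le\mathsf R$.

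**Step 2. Decomposing an arbitrary coupling.** Let $(\xi,Y)$ be a coupling of $p_0$ and $p_1$. Put
$$A=\sqrt{q/\log q}\ge\sqrt e,\qquad T=\frac1{2A},\qquad t_k=\frac{2^{-k}}{2q}\quad(k\ge0).$$
Then $t_0\le T\le1/2$ and $b_{t_0}\le1$. By successive re-noising, construct a Markov chain
$$\xi\to Y\to Y_T\to Y_{t_0}\to Y_{t_1}\to\cdots .$$
By data processing, $I(\xi;(Y_t,Y_s))\le I(t)$ for any two of these times $s\le t$.

Let $f^d=\phi^d_T\,(1-\pi^d_{t_0})$, which takes values in $[0,1]$. Since $\phi^d_T\le f^d+\pi^d_{t_0}$,
$$\mathbb 1\{\xi^d=Y^d\}\le1-\phi^d_T(Y^d)+f^d(\xi^d)+\pi^d_{t_0}(\xi^d).$$
By (7), it follows that
$$\mathbb E\langle\xi,Y\rangle\le\rho(T)+\underbrace{\sum_d\mathbb Ef^d(\xi^d)}_{\mathcal I_1}+\underbrace{\sum_d\Big(\mathbb E\pi^d_{t_0}(\xi^d)-\frac1q\Big)}_{\mathcal I_2}.\tag{10}$$
The first term is at most $6\Psi/T=12A\Psi$.

**Step 3. Bounding $\mathcal I_1$.** We have
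$$f^d\le(\phi^d_T-\pi^d_T)+\pi^d_T(1-\pi^d_{t_0}),\qquad \phi-\pi=\frac{b\pi(1-\pi)}{1+b\pi}.$$
By (4) and Lemma 3,
$$\sum_d\mathbb E\sum_zf^d(z)\le b_T\rho(T)+V(t_0)\le2qT\rho(T)+2\rho(t_0)\le36q\Psi .$$
Lemma 3 also gives $I(T)\le30qT\Psi$. Apply (8) with $W=(Y_T,Y_{t_0})$ and $\lambda=\frac12\log q$. By convexity, $e^{\lambda f}\le1+\sqrt q\,f$ for $f\in[0,1]$. Hence
$$\mathcal I_1\le\frac2{\log q}\big(30qT+36\sqrt q\big)\Psi=\Big(30+\frac{72}{\sqrt{\log q}}\Big)A\Psi\le117A\Psi .$$

**Step 4. Bounding $\mathcal I_2$ by chaining.** Let $\Delta^d_k=\pi^d_{t_k}-\pi^d_{t_{k+1}}$. As $k\to\infty$, $\pi^d_{t_k}$ converges uniformly to the law of $Y^d$. This law is deterministic, so its mean value at the uniform symbol $\xi^d$ is $1/q$. Thus $\mathcal I_2=\sum_k\sum_d\mathbb E\Delta^d_k(\xi^d)$.

We have $|\Delta^d_k|\le1$ and $\sum_z\Delta^d_k(z)=0$. By (4),
$$\sum_d\mathbb E\|\Delta^d_k\|_2^2=V(t_{k+1})-V(t_k)\le2\rho(t_{k+1}).$$
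Apply (8) with $W=(Y_{t_k},Y_{t_{k+1}})$ and $\lambda=2qt_k\le1$, and use $e^u\le1+u+u^2$ for $|u|\le1$. This gives
$$\sum_d\mathbb E\Delta^d_k(\xi^d)\le\frac{I(t_k)}{2qt_k}+4t_k\rho(t_{k+1})\le\frac5{2t_k}\int_0^{t_k}u\rho(u)\,du+16\int_{t_{k+2}}^{t_{k+1}}\rho(u)\,du .$$
Since $\sum_{k:\,t_k\ge u}1/t_k\le2/u$, summing over $k$ yields
$$\mathcal I_2\le21\int_0^{t_0}\rho\le63\Psi\le39A\Psi .$$
Substituting in (10) gives $\mathsf G\le168A\Psi$, which completes the proof. ∎

### C.2 Proof of Theorem 2

For bounded $q$, any non-degenerate $p_1$ with $D=1$ suffices, since $\mathsf G\ge\mathsf R>0$. We therefore assume that $q$ is large.

**Step 1. Constructing the data distribution.** Let $m=\lfloor\log_2q\rfloor$, $n=\lceil\sqrt{q/\log q}\,\rceil$ and $D=1+nm$. Identify $2^m$ symbols of $\mathcal S$ with the strings in $\{1,2\}^m$, and let $Y^1$ be uniform on these symbols. The other coordinates form $m$ blocks of length $n$. Every coordinate of block $j$ equals the $j$-th digit of $Y^1$.

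Couple $\xi^1$ and $Y^1$ so that they agree with probability $2^m/q\ge1/2$, and draw the rest of $\xi$ independently. This shows that $\mathsf G\ge1/2-1/q$.

**Step 2. Reducing to the first coordinate.** A block coordinate ends in $\{1,2\}$. It therefore agrees with its source token with probability at most $2/q$, and contributes at most $1/q$ to $\mathsf R$. In the reversed chain of Lemma 1, the expected number of redraws of coordinate 1 that land on $X^1(1)$ is $1/q$. Hence
$$\mathsf R\le\frac{nm}q+\mathbb P(\text{coordinate 1 is never redrawn}).\tag{11}$$

**Step 3. Bounding the probability of no redraw.** Construct the reversed chain by thinning. Each coordinate has an independent Poisson clock of intensity $1/\alpha_t$. Each ring carries a uniform mark in $[0,1]$, and causes a redraw if the mark is at most $c^d_t$. Put $s=8/n$ and consider three events.

- $\mathcal E_1$ is the event that some redraw of a block coordinate lands in $\{1,2\}$. By Lemma 1, $\mathbb P(\mathcal E_1)\le2nm/q$.

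- Call a block *intact* if one of its clocks has no ring in $[s,1]$. Let $\mathcal E_2$ be the event that more than $m/4$ blocks are not intact. Since $\alpha_t\ge t$, a clock has no ring in $[s,1]$ with probability at least $s$. So blocks fail to be intact independently, each with probability at most $e^{-8}$. Thus $\mathbb P(\mathcal E_2)\le2^me^{-2m}\le2/q$.

- $\mathcal E_3$ is the event that the first clock has no ring at a time $t\in[s,1]$ with mark at most $1-2q^{-3/4}/t$. We have $t\le\alpha_t\le t+1/q$ and $2q^{-3/4}/s\le1$, so
$$\mathbb P(\mathcal E_3)\le\exp\Big(-\int_s^1\frac{dt}{t+1/q}+\int_s^1\frac{2q^{-3/4}}{t^2}\,dt\Big)\le e\Big(s+\frac1q\Big).$$

Suppose that neither $\mathcal E_1$ nor $\mathcal E_2$ occurs, and let $t\in[s,1)$. No block shows the digit opposite to its final digit, and every intact block shows its final digit. Given the blocks, the digits are independent under the posterior. The final digit has posterior probability at least $1/2$ in every block, and at least $(1+b_t)/(2+b_t)\ge1-n/(8q)$ in an intact block. Therefore
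$$\pi^1_t(X^1(1))\ge2^{-m/4}\Big(1-\frac n{8q}\Big)^m\ge\frac12\,q^{-1/4}.$$
As long as coordinate 1 has not been redrawn, this gives
$$1-c^1_t\le\frac1{b_t\,\pi^1_t(X^1(1))}\le\frac{2q^{-3/4}}t .$$
So coordinate 1 is redrawn unless $\mathcal E_3$ occurs. By (11),
$$\mathsf R\le\frac{3nm+2}q+e\Big(\frac8n+\frac1q\Big)=O\Big(\sqrt{\frac{\log q}q}\Big).$$
Finally, $\mathsf R\ge\Psi>0$ by Theorem 1. This completes the proof. ∎

## D. Proof of Results on the Source Sample

### D.1 Proof of Theorem 3

Let $\mathrm{Var}_d$ denote the variance over a uniform $d$-th coordinate, with the other coordinates fixed. We use the log-Sobolev inequality for the uniform measure on $\mathcal S^D$ (Diaconis and Saloff-Coste, 1996, Theorem A.1 and Lemma 3.2):
$$\mathrm{Ent}(u^2):=\mathbb E_{p_0}\Big[u^2\log\frac{u^2}{\mathbb E_{p_0}u^2}\Big]\le\beta_q\sum_d\mathbb E_{p_0}\mathrm{Var}_d(u).\tag{12}$$
Note that $\beta_q\ge2$.

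**Step 1. Differentiating the collision probability.** For $y$ in the support of $p_1$, let $f_y(t,x)=\mathbb P(X(1)=y\mid X(t)=x)$. Put $\Gamma(t)=\sum_y\mathbb Ef_y(t,X(t))^2\le1$, so that $\Gamma(0)=\Gamma$. Each $f_y$ solves the backward equation of the flow. Hence
$$\dot\Gamma=\sum_y\sum_{x\ne x'}p_t(x)Q_t(x,x')\big(f_y(t,x)-f_y(t,x')\big)^2 .$$
By (5), for fixed $x^{\setminus d}$, the flux from symbol $z$ to symbol $z'$ is $p_t(x^{\setminus d})\pi(z')/q$. The mean square distance from $f_y$ to any constant is at least its variance. Averaging over $z$ first therefore gives
$$\dot\Gamma\ge\sum_y\sum_d\sum_{x^{\setminus d}}p_t(x^{\setminus d})\,\mathrm{Var}_d(f_y).\tag{13}$$

**Step 2. Changing to the uniform measure.** Let $t\le1/2$, $L=p_t/p_0$ and $u_y=f_y\sqrt L$. By (2),
$$L(x)=q^{D-1}p_t(x^{\setminus d})\,\ell(x^d),\qquad \ell(z)=1-t+tq\pi(z).$$
We have $\ell\ge1/2$ and $|\ell-1|\le qt$, so
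$$(\sqrt\ell-1)^2=\frac{(\ell-1)^2}{(\sqrt\ell+1)^2}\le q^2t^2\ell .$$
Writing $f_y\sqrt\ell=f_y+f_y(\sqrt\ell-1)$, we get
$$\mathrm{Var}_d(f_y\sqrt\ell)\le2\,\mathrm{Var}_d(f_y)+2q^2t^2\cdot\frac1q\sum_{x^d}f_y^2\,\ell .$$
Together with (12) and (13), this gives
$$\sum_y\mathrm{Ent}(u_y^2)\le2\beta_q\big(\dot\Gamma(t)+q^2t^2D\,\Gamma(t)\big).\tag{14}$$

**Step 3. Bounding the entropy from below.** Let $a_y=\mathbb E_{p_0}u_y^2$, so that $\sum_ya_y=\Gamma(t)$. Jensen's inequality under the law $u_y^2p_0/a_y$ gives
$$\mathrm{Ent}(u_y^2)\ge a_y\log\frac{a_y}{(\mathbb E_{p_0}u_y)^2}.$$
By the Cauchy–Schwarz inequality,
$$(\mathbb E_{p_0}u_y)^2\le\mathbb E_{p_0}[f_yL]\;\mathbb E_{p_0}f_y=p_1(y)\,\mathbb E_{p_0}f_y .$$
Since $\sum_yf_y=1$, these bounds sum to at most $e^{-H_\infty}$. The log-sum inequality now gives $\sum_y\mathrm{Ent}(u_y^2)\ge\Gamma(t)(H_\infty+\log\Gamma(t))$. By (14),
$$\frac d{dt}\log\Gamma(t)\ge\frac{H_\infty+\log\Gamma(t)}{2\beta_q}-q^2t^2D .\tag{15}$$

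**Step 4. Deriving the final bound.** Let $s=\sqrt{H_\infty/(8\beta_qq^2D)}$. Since $H_\infty\le D\log q$, we have $s\le1/2$. The theorem asserts that $\log\Gamma(0)\le-sH_\infty/(8\beta_q)$. This is immediate if $\log\Gamma(0)\le-H_\infty/2$. Otherwise, since $\Gamma(t)$ is non-decreasing, the right side of (15) is at least $H_\infty/(8\beta_q)$ on $[0,s]$. Integrating and using $\Gamma(s)\le1$ completes the proof. ∎

### D.2 Proof of Theorem 4(a)

Let $t_*=\sqrt{2H/((q-1)D)}$, which tends to zero. Note that $D_qt_*=\sqrt{2(q-1)HD}/q$.

**Step 1. Bounding every coupling.** Fix the dictionary and a coupling $(\xi,Y)$. Apply (8) with $W=Y$, $f^d(z)=\mathbb 1\{z=Y^d\}-1/q$ and $\lambda=qt_*$. For uniform $z$, $f^d(z)$ has mean zero and variance $(q-1)/q^2$. Since $\lambda\to0$,
$$\lambda\,\mathbb E\langle\xi,Y\rangle\le I(\xi;Y)+(1+o(1))H,\tag{16}$$
uniformly over dictionaries and couplings. We have $I(\xi;Y)\le H$ and $\lambda D_qt_*=2H$. Hence $\mathsf R\le\mathsf G\le(1+o(1))D_qt_*$.

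**Step 2. Controlling the posterior before $t_*$.** In Steps 2 and 3, expectations also average over the dictionary. Fix $\epsilon\in(0,1)$, and let $r=1+\epsilon$ and $t\le(1-\epsilon)t_*$. For fixed $x$, $d$ and $z$, put
$$F:=q^{D-1}p_t(x^{\setminus d})\Big(\pi(z)-\frac1q\Big)=\frac1M\sum_i\Big(\mathbb 1\{y_i^d=z\}-\frac1q\Big)L_i,$$
where $L_i=\prod_{e\ne d}(1-t+tq\,\mathbb 1\{x^e=y_i^e\})$. The summands are independent and centered. Each factor of $L_i$ has mean one and variance $(q-1)t^2$, and is at least $1-t$. By Taylor's theorem, for large $D$,
$$\mathbb EL_i^r\le\exp\Big(\frac{r(r-1)(q-1)Dt^2}{2(1-t)}\Big)\le e^{\epsilon(1-\epsilon/2)H}.$$
For independent centered variables and $1\le r\le2$, we have $\mathbb E|\sum_iZ_i|^r\le2\sum_i\mathbb E|Z_i|^r$ (von Bahr and Esseen, 1965). Thus $\mathbb E|F|^r\le2e^{-\epsilon^2H/2}$. Averaging $\mathbb E|F|$ over uniform $x$ shows that $\mathbb E|\pi^d_t(z)-1/q|\to0$, uniformly in $t$, $d$ and $z$. By (2) and (3),
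$$\mathbb E\Big|\frac{c^d_t(Y_t)}{\alpha_t}-1\Big|=(1-t)\sum_z\mathbb E\Big|\pi^d_t(z)-\frac1q\Big|=o(1).$$

**Step 3. Integrating the retention identity.** For each dictionary,
$$\sum_d\mathbb P\big(X^d(t)\ne X^d(1)\big)=D_q(1-t)-g(t)=(1-o(1))D_q,$$
since $g\le\mathsf R=o(D)$ by Step 1. By Step 2 and (6), the dictionary average of $-\dot g(t)$ is $(1-o(1))D_q$ on $[0,(1-\epsilon)t_*]$. Integrating, and then letting $\epsilon\to0$, gives $\mathbb E\mathsf R\ge(1-o(1))D_qt_*$.

The upper bound of Step 1 holds for every dictionary. Markov's inequality therefore shows that $\mathsf R/(D_qt_*)$ and $\mathsf G/(D_qt_*)$ tend to one in probability. Finally, applying (16) to $(X(0),X(1))$ gives
$$H\ge I(X(0);X(1))\ge\lambda\mathsf R-(1+o(1))H,$$
and $\lambda\mathsf R/H\to2$ in probability. ∎

### D.3 Proof of Theorem 4(b) and (c)

Since $M^2q^{-D}\to0$, the words are distinct with probability tending to one. On this event $H_\infty=H$, so (c) follows from Theorem 3.

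We turn to (b). Probabilities include the dictionary, and constants may depend on $q$. Choose $\omega\to\infty$ with $\omega^6H^3/D\to0$. Put
$$T=\omega\sqrt{H/D},\qquad \eta=DT,\qquad \sigma=\sqrt\eta .$$
Then $\sigma\to\infty$, and $\sigma T=(\omega^6H^3/D)^{1/4}\to0$.

Let $S_i(t)=\langle X(t),y_i\rangle$. The posterior weight $w_i(t)$ of index $i$ is proportional to $(1+b_t)^{S_i(t)}$. By Hoeffding's inequality and a union bound, with probability tending to one,
$$\max_iS_i(0)\le\eta,\qquad\max_{i\ne j}|\langle y_i,y_j\rangle|\le\eta .\tag{17}$$

**Step 1. Separating the initial overlaps.** Let $i_*$ maximize $S_i(0)$, and put $\Delta_i=S_{i_*}(0)-S_i(0)$. We claim that
$$\Sigma:=\sum_{i\ne i_*}e^{-\Delta_i/\sigma}\to0\quad\text{in probability}.\tag{18}$$

The variables $B_i=S_i(0)+D/q$ are independent and $\mathrm{Binomial}(D,1/q)$. Their mass function $h$ satisfies $h(k-1)/h(k)=k(q-1)/(D-k+1)$. Hence $h(k-1)\le e^\gamma h(k)$ for all $k\le D/q+2\eta$, where $\gamma=CT$ for a constant $C\ge1$. For large $D$, we have $\gamma\le1/(2\sigma)$ and $1/\gamma\le\eta$. So for every integer $0\le k\le D/q+\eta$,
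$$\sum_{j\ge0}e^{-j/\sigma}h(k-j)\le4\sigma h(k),\qquad \mathbb P(B_i>k)\ge e^{-1}\lfloor1/\gamma\rfloor\,h(k).$$
Apply these bounds conditionally, with $k=\max_{j\ne i}B_j$, and sum over $i$:
$$\mathbb E\big[\Sigma\,\mathbb 1\{S_{i_*}(0)\le\eta\}\big]\le O(\sigma\gamma)\sum_i\mathbb P\Big(B_i>\max_{j\ne i}B_j\Big)\le O(\sigma T).$$
Together with (17), this proves (18). In particular, $i_*$ is unique with probability tending to one.

**Step 2. Following the nearest word until time $T$.** Condition on a dictionary and a source sample satisfying (17). The flow resamples each coordinate from its posterior at rate $1/(1-t)$. Thus $S_i$ has drift $\big(\sum_jw_j\langle y_j,y_i\rangle-S_i\big)/(1-t)$. For $i\ne i_*$, Dynkin's formula gives
$$\frac{S_{i_*}(t)-S_i(t)}{1-t}=\Delta_i+\int_0^t\frac{\sum_jw_j(u)\big(\langle y_j,y_{i_*}\rangle-\langle y_j,y_i\rangle\big)}{(1-u)^2}\,du+\mathcal M_i(t),$$
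where $\mathcal M_i$ is a martingale started at zero.

While $S_{i_*}\ge S_i$, we have $w_{i_*}\ge w_i$. By (17), the numerator of the integrand is then at least $D_q(w_{i_*}-w_i)-2\eta\ge-2\eta$. So if $S_i$ catches up with $S_{i_*}$ by time $T\le1/2$, then
$$\inf_{t\le T}\mathcal M_i(t)\le-\Delta_i+8\eta T .$$
On $[0,T]$, the jumps of $\mathcal M_i$ have size at most $4$ and total rate at most $2D$. For $\sigma\ge4$, the inequality $e^u-1-u\le u^2$ on $[-1,1]$ shows that
$$\exp\big(-\mathcal M_i(t)/\sigma-32Dt/\sigma^2\big)$$
is a supermartingale. Recall that $DT=\eta=\sigma^2$. By the maximal inequality, $S_i$ catches up with probability at most $\exp(32+8\sigma T-\Delta_i/\sigma)$. The sum over $i$ is $O(\Sigma)$. By (18), $y_{i_*}$ is the unique nearest word to $X(T)$ with probability tending to one.

**Step 3. Identifying the output.** Draw an index $J$ from the weights $w(T)$. For each dictionary, $X(T)\sim p_T$. So $J$ is uniform and independent of the dictionary, and $X(T)$ is distributed as a noised copy of $y_J$. Hence $S_J(T)$ has mean $D_qT$ and variance at most $D$. The other words are independent of $X(T)$, so Hoeffding's inequality gives $\mathbb E\max_{j\ne J}|S_j(T)|=O(\sqrt{HD})$.

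It follows that every random word $W$ of the dictionary satisfies
$$\mathbb E\langle X(T),W\rangle\le D_qT\;\mathbb P(W=y_J)+O(\sqrt{HD}).$$
If the left side is at least $D_qT$, then $\mathbb P(W\ne y_J)=O(1/\omega)$. This applies to $W=X(1)$, because $g(T)\ge0$ by Lemma 2. It also applies to a nearest word to $X(T)$, whose overlap is at least $S_J(T)$. These two words therefore agree with probability tending to one. By Step 2, $X(1)=y_{i_*}$ with probability tending to one, which completes the proof. ∎
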